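# Multiplicative Neural Networks Induce Few Dichotomies outside a Very Thin Set of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmitt (2000) proved that a feedforward network of product and sigmoidal units with $W$ parameters and $k$ nodes has pseudo dimension $O(W^2k^2)$. He asked whether fixed depth allows a substantially smaller bound.

We show that at fixed depth any excess over an almost linear bound must come from an extremely thin set of weights. For a sample of size $m$ and any $b\ge1$, we remove a set of parameter vectors that fills at most a fraction $2^{-b}$ of every unit box in logarithmic coordinates. On the remaining vectors a network of depth $L$ induces at most $(mWb)^{O(WL^3)}$ dichotomies. Weights, exponents and inputs are unbounded, no output margin is assumed, and the unit types may be learned.

Hence the pseudo dimension at resolution $b$, which converges to the ordinary pseudo dimension as $b$ grows, is $O(WL^3\log(Wb))$. This is tight for fixed depth and polynomial resolution. We also derive a generalization bound and a nearly linear lower bound on network size. The limiting case $b=\infty$ is not improved.

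## 1 Introduction

A product unit multiplies adjustable real powers of its inputs (Durbin and Rumelhart, 1989). When product units and sigmoidal units feed each other, a few layers suffice to compute towers of exponentials, and weights of any magnitude can influence the output. This makes the capacity of such networks hard to estimate.

Schmitt (2000, Theorem 11 and Corollary 13) bounded their pseudo dimension by
$$4(Wk)^2+20Wk\log(36Wk).$$
His lower bound for fixed depth is only $\Omega(W\log k)$. Two of his closing questions are whether bounded depth leads to better upper bounds, and whether there are bounds that improve with a scale parameter.

We address both questions using a scale in parameter space. A dichotomy is *$b$-thick* if the weights inducing it fill more than a fraction $2^{-b}$ of some box in which each weight varies by a constant factor. The pseudo dimension at resolution $b$ counts only these dichotomies. We prove
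$$\operatorname{Pdim}_b(\mathcal N)=O\bigl(WL^3\log(Wb)\bigr).$$

The number of nodes does not appear, and neither does the size of the weights or the inputs. The volume $2^{-b}$ enters through a double logarithm. At fixed depth the bound is $O(W\log W)$ for every polynomial $b$, and it stays $o(W^2k^2)$ whenever $\log b=o(Wk^2)$. So the order $W^2k^2$ could be attained at fixed depth only by dichotomies of doubly exponentially small volume.

The result does not bound the number of these thinner dichotomies. It therefore falls short of a better bound on the ordinary pseudo dimension.

The proof evaluates the network on a logarithmic scale. Outside a thin set, no weighted sum suffers extreme cancellation. Numbers of moderate size can then be approximated by polynomials, and very large numbers can be compared by taking logarithms repeatedly. This produces iterated logarithms of affine functions with unbounded range. The main step expresses all of these through a small number of new variables.

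Section 2 fixes the network model. Section 3 defines the dimension and reviews earlier work. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 summarizes the results.

## 2 Networks with Product and Sigmoidal Units

We consider feedforward architectures with one output node. Each connection has its own weight and each summing node its own threshold. Together they form the parameter vector $\theta\in\mathbb R^W$, where $W\ge2$.

The *depth* of a computation node is the largest number of computation nodes on a path ending in it. We write $L$ for the depth of the output node and $k$ for the number of computation nodes, so $L\le k\le W$.

A sigmoidal unit outputs $\sigma(\sum_i w_ix_i-t)$, where $\sigma(z)=1/(1+e^{-z})$. A product unit outputs
$$\prod_{i:\,w_i\ne0}\operatorname{sign}(x_i)^{\pi_i}\,|x_i|^{w_i},\qquad \pi_i\in\{0,1\},$$
and it outputs $0$ if one of these $x_i$ vanishes.

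Schmitt (2000) requires $w_i$ to be an integer when $x_i<0$. His unit is recovered by taking $\pi_i$ to be the parity of $w_i$. We keep these bits separate so that the exponents can vary continuously.

Each hidden node is a sigmoidal or a product unit. The output node may also be linear. A *mode* $\mu$ is a choice of all unit types and all bits $\pi_i$. There are at most $6^W$ modes. If unit types are learned, $W$ includes a threshold for every node. The network function is denoted $f_{\mu,\theta}$.

## 3 Pseudo Dimension at Finite Resolution

### 3.1 Definitions

A *sample* is a sequence of *examples* $(s_1,y_1),\dots,(s_m,y_m)$ with real input vectors $s_i$ and $y_i\in\mathbb R$. The pair $(\mu,\theta)$ *induces* the dichotomy that records for which $i$ we have $f_{\mu,\theta}(s_i)\ge y_i$. The pseudo dimension $\operatorname{Pdim}(\mathcal N)$ is the largest size of a sample on which all dichotomies are induced.

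Write $\theta*\xi=(\theta_ae^{\xi_a})_{a\le W}$, and let $\xi$ be uniform on $[0,1]^W$. The *density* of a Borel set $E\subseteq\mathbb R^W$ is
$$\sup_{\theta\in\mathbb R^W}\ \Pr_\xi[\theta*\xi\in E].$$

**Definition.** *A dichotomy is $b$-thick if, in some mode, the parameter vectors inducing it form a set of density greater than $2^{-b}$. The pseudo dimension at resolution $b$, denoted $\operatorname{Pdim}_b(\mathcal N)$, is the largest size of a sample all of whose dichotomies are $b$-thick.*

For instance, a dichotomy that survives multiplication of the parameters by arbitrary factors in $[1,\exp(2^{-c})]$ is $(cW+1)$-thick.

**Proposition 1.** *$\operatorname{Pdim}_b(\mathcal N)$ is nondecreasing in $b$ and converges to $\operatorname{Pdim}(\mathcal N)$.*

*Proof.* Monotonicity and $\operatorname{Pdim}_b\le\operatorname{Pdim}$ are immediate. Take a shattered sample and one witness $(\mu,\theta)$ for each dichotomy. Lowering the $y_i$ slightly makes all inequalities strict without changing these dichotomies. Each value $f_{\mu,\theta*\xi}(s_i)$ is continuous in $\xi$. So every dichotomy has positive density, and all of them are $b$-thick for large $b$. □

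### 3.2 Known Bounds

The order $W^2k^2$ goes back to Karpinski and Macintyre (1997), who treated sigmoidal networks. It comes from the factor $2^{q(q-1)/2}$ in the theorem of Khovanskiĭ (1991), applied with $q$ of order $Wk$. The same factor appears in the recent version of that theorem by Lotz and Natarajan (2026). Known lower bounds include $\Omega(W^2)$ for unrestricted depth (Koiran and Sontag, 1997) and $\Omega(W\log W)$ for fixed depth (Maass, 1994).

Almost linear upper bounds hold for piecewise polynomial networks of fixed depth (Bartlett et al., 1998, 2019). They also hold for one hidden layer of sigmoidal units on bounded integer inputs (Bartlett and Williamson, 1996; see also Li et al., 2026).

Weighing a dichotomy by its volume is the viewpoint of Gardner (1988) and of Hochreiter and Schmidhuber (1997). If the logarithms of all weights are bounded by $\Lambda$, comparing volumes gives a dimension bound $O(W\log\Lambda+b)$. That bound is linear in $b$ and says nothing for unrestricted weights.

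Randomness is also known to simplify related counting problems. Bürgisser et al. (2019) bound the expected number of zeros of random sparse systems. Fathollah Pour and Ashtiani (2022) obtain covering bounds for sigmoidal networks with additive noise in the activations. Our networks are evaluated exactly.

We borrow three ideas. The first is to partition parameter space layer by layer using polynomial tests (Goldberg and Jerrum, 1995; Bartlett et al., 1998). The second is Auerbach's choice of a basis of maximal determinant, known in learning theory through barycentric spanners (Awerbuch and Kleinberg, 2008). The third is to handle large numbers by iterated logarithms (Clenshaw and Olver, 1984).

## 4 Upper Bounds

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\mathcal N$ have $W$ parameters and depth $L$. Fix a mode, a sample of size $m$, and $b\ge1$. Then there is a Borel set $E\subseteq\mathbb R^W$ of density at most $2^{-b}$ such that the following hold.*

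*(a) The parameter vectors outside $E$ induce at most $(mWb)^{CWL^3}$ dichotomies. More generally, if all but $V\ge1$ parameters are held at arbitrary fixed values, they induce at most $(mWb)^{CVL^3}$ dichotomies.*

*(b) If we count only vectors whose nonzero entries satisfy $\exp(-2^b)\le|\theta_a|\le\exp(2^b)$, then $L^3$ can be replaced by $L^2$.*

The proof occupies Sections 4.1 to 4.3. All implied constants are absolute, and signs take the values $-1,0,1$. Put
$$K=2^b\,m\,(4W+4)^{4L+3}.$$

The map $\theta\mapsto\theta*\xi$ preserves signs, so we may define $E$ separately for each sign vector of $\theta$. Treating these sign vectors separately in the count costs a factor $3^V$. We therefore fix the signs, discard the zero parameters, and use the coordinates $\lambda_a=\ln|\theta_a|$.

### 4.1 The Exceptional Set

Fix an example $(s,y)$. Sigmoidal outputs are positive. Hence the sign of the output of every hidden node, and of every product node, does not depend on $\lambda$.

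The *net input* $Z_v$ of a summing node is $\sum_iw_ix_i-t$. For a product node with nonzero output it is $\sum_iw_i\ln|x_i|$, so that the output is $\pm e^{Z_v}$. For a product node with zero output it is the empty sum. In all cases
$$Z_v=\sum_aT_a,\qquad T_a=\theta_aX_a,$$
where $a$ runs over the parameters of $v$. Each $X_a$ is either a constant or one of
$$Z_u,\qquad \pm e^{Z_u},\qquad \sigma(Z_u),\qquad \ln\sigma(Z_u) \tag{1}$$
for a hidden node $u$ of smaller depth.

Let $o$ be the output node. The label of the example is determined by the sign of $Z_o-y'$ for some constant $y'$. From now on we include $-y'$ as a further summand of $Z_o$.

**Combinations.** A *combination with leading node $v$* is a function
$$\alpha Z_v+\varepsilon Z_u,\qquad\alpha\in\{\pm1,\pm2\},\quad\varepsilon\in\{0,\pm1\}.$$
Here $v$ is a hidden node. If $\varepsilon\neq0$, then $u\ne v$ is a hidden node of depth at most that of $v$. The depth of the combination is that of $v$. Its summands are $\varepsilon Z_u$ and $|\alpha|$ copies of $\pm Z_v$. Net inputs and combinations are together called *sums*.

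**Chains.** The *symbols* of the example are the variables $\lambda_a$ and the numbers $\ln|c|$, where $c$ runs over the nonzero constants among the $X_a$ and $y'$. There are at most $2W+1$ symbols. A *word* is a signed sum of symbols, and its *length* is its number of terms. Words are affine functions of $\lambda$.

A *chain of height $q\le L$* is a sequence of words $A_1,\dots,A_q$ of total length at most $3L$. Its *value* is $R_q$, where
$$R_1=A_1,\qquad R_{i+1}=A_{i+1}-\ln^+|R_i|,\qquad \ln^+x=\ln\max(1,x).$$

A chain can be written as a string of $4L$ characters, each a signed symbol, a separator or a blank. So an example has at most $(4W+4)^{4L}$ chains. The function $\ln^+|x|$ is $1$-Lipschitz. Hence replacing $\lambda$ by $\lambda+\xi$ changes the value of a chain by at most $3L$.

**Lemma 3.** *There is a Borel set $E$ of density at most $2^{-b}$ outside which the following hold for every example.*

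*(i) No summand of a sum $Z$ exceeds $K^2|Z|$ in absolute value.*

*(ii) If $Z$ is a combination with $|Z|\ge K^6$ and $R$ is the value of a chain, then $|Z\pm R|\ge|Z|/(2K^3)$.*

*Proof.* For every example, every combination $Z$, every parameter $a$ of its leading node and every chain value $R$, we require
$$|Z|\ge|T_a|/K\qquad\text{and}\qquad|Z+R|+3L\ge|T_a|/K. \tag{2}$$
We also require $|Z_o|\ge|T_a|/K$ for every parameter $a$ of $o$. These are at most $24mW^2(4W+4)^{4L}$ conditions. Let $E$ be the set where one of them fails.

Consider one condition at the point $\lambda+\xi$, and fix all components of $\xi$ except $\xi_a$. Then $T_a=ce^{\xi_a}$ and $Z=\alpha T_a+c'$ with constants $c,c'$ and $|\alpha|\ge1$. Indeed, $X_a$, the other terms of the leading node, and $Z_u$ do not depend on $\theta_a$.

Failure implies $c\neq0$ and $|\alpha T_a+c''|<|T_a|/K$. Here $c''=c'$ for a condition without a chain, and $c''=c'+R(\lambda)$ for a condition with one. Thus $|1+\gamma e^{-\xi_a}|<1/K$ for a constant $\gamma$. This confines $\xi_a$ to an interval of length at most $\ln\frac{K+1}{K-1}\le3/K$. By the union bound, $E$ has density at most $2^{-b}$.

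Now take a point outside $E$. For a net input $Z_v$ we have $|T_a|\le K|Z_v|$, and therefore also $|y'|\le(1+WK)|Z_o|$. For a combination $Z=\alpha Z_v+\varepsilon Z_u$, condition (2) gives $|Z_v|\le WK|Z|$, and then $|\varepsilon Z_u|\le3WK|Z|$. This proves (i).

For (ii), put $D=|Z+R|+3L$. By (2), $|Z_v|\le WKD$. If $\varepsilon\ne0$, then (2) for the combination $\varepsilon Z_u$ gives
$$|Z_u|\le WK\bigl(|\varepsilon Z_u+R|+3L\bigr)\le WK(D+2|Z_v|)\le3W^2K^2D.$$
Hence $|Z|\le K^3D$. For $|Z|\ge K^6$ this yields $|Z+R|\ge|Z|/(2K^3)$. The same argument applies to $-Z$. □

### 4.2 Sign Vectors and Iterated Logarithms

From now on $\lambda\in\mathbb R^V$ denotes the free coordinates only. We first need a bound on sign vectors in which only some of the variables have high degree.

**Lemma 4.** *Consider $M$ polynomials in $(\lambda,\tau)\in\mathbb R^V\times\mathbb R^D$ of degree at most $dh$ in $\lambda$ and at most $h$ in $\tau$, where $d,h\ge1$ are integers. They have at most $d^V\bigl(24h(2M+D)\bigr)^{V+D}$ sign vectors.*

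*Proof.* We use Theorem 2 of Warren (1968). It states that the complement of the zero sets of $M'$ polynomials of degree at most $\Delta$ in $\mathbb R^n$ has at most
$$\sum_{j=0}^n2(2\Delta)^n2^j\binom{M'}j\le(12\Delta M')^n$$
connected components.

Choose a witness point for each sign vector. Replace each polynomial $P$ by the pair $P\pm\eta$. For small $\eta>0$ the witnesses have distinct sign vectors without zeros.

Let $\rho$ exceed all $|\tau_j|$ at the witnesses. Substitute $\tau_j=\rho\,\mathsf T_d(t_j)$, where $\mathsf T_d$ is the Chebyshev polynomial, and add the $D$ polynomials $\mathsf T_d'(t_j)$. Each witness has $d^D$ preimages, and all preimages of all witnesses lie in different components. Apply Warren's bound with $\Delta=2dh$ and $M'=2M+D$, and divide by $d^D$. □

The next lemma is what allows weights of arbitrary magnitude. Put $r=L(V+1)$.

**Lemma 5.** *The space $\mathbb R^V$ has a partition into $(mW)^{O(VL^3)}$ parts with the following property. On each part and for each $q\le L$ there are real functions $\tau^q_1,\dots,\tau^q_{r_q}$, with $r_q\le r$, such that the value $R$ of any chain of height $q$, of any example, has an approximation*
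$$\tilde R=\sum_\nu\gamma_\nu\exp(\tau^q_\nu)$$
*with real constants $\gamma_\nu$. On the part, $\tilde R$ has constant sign and satisfies*
$$|R-\tilde R|\le K,\qquad|\gamma_\nu|\exp(\tau^q_\nu)\le|\tilde R|\quad\text{for all }\nu. \tag{3}$$

*Proof.* There are $N\le m(4W+4)^{4L}$ chains. We proceed by induction on $q$. At the start of step $q$, on each part, every $\tilde R$ of height $q$ is given as an affine function of $(\lambda,\tau^{q-1})$. For $q=1$ we take $\tilde R=R$ and $r_0=0$.

Refine the partition by the signs of all $\tilde R$ and $\tilde R\pm1$. On a new part, consider the $\tilde R$ that are nonzero there, regarded as formal affine functions. Their span has dimension $r_q\le V+r_{q-1}+1$, so $r_q\le r$.

At each point of the part, choose among them a basis $B_1,\dots,B_{r_q}$ of the span that maximizes
$$\frac{|\det(B_1,\dots,B_{r_q})|}{|B_1|\cdots|B_{r_q}|}.$$
The determinant refers to a fixed basis of the span, and the denominator is evaluated at the point. Refine according to this choice, which has at most $N^r$ outcomes. Set $\tau^q_\nu=\ln|B_\nu|$.

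Write a nonzero $\tilde R$ as $\sum_\nu c_\nu B_\nu$. Exchanging $B_\nu$ for $\tilde R$ multiplies the quotient by $|c_\nu B_\nu|/|\tilde R|$. By maximality this factor is at most $1$. This is the second inequality in (3), with $\gamma_\nu=c_\nu\operatorname{sign}B_\nu$. If $\tilde R$ vanishes on the part, take all $\gamma_\nu=0$.

Refine once more so that, for each $\tilde R$, the order of the numbers $\ln|\gamma_\nu|+\tau^q_\nu$ with $\gamma_\nu\ne0$ is fixed. These are at most $Nr^2$ affine tests in $\tau^q$. Let $\ell$ be the largest of these numbers if $|\tilde R|>1$, and let $\ell=0$ otherwise. Then $\ell$ is affine in $\tau^q$, and
$$\bigl|\ell-\ln^+|\tilde R|\bigr|\le\ln r.$$

If the chain is extended by a word $A$, take $A-\ell$ as its approximation. Each step adds at most $\ln r$ to the error, so the error never exceeds $L\ln r\le K$.

By Lemma 4, a step multiplies the number of parts by at most $(Nr)^{O(r)}=(mW)^{O(VL^2)}$. There are $L$ steps. □

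### 4.3 Evaluating the Network

We intersect the partition of Lemma 5 with the complement of $E$ and refine it in at most $50L$ *rounds*. Put $p=500L\ln K$. Then $p\le K^2$ and $p\le(mWb)^{O(1)}$.

We use four elementary functions:

- $\exp$ on $(-\infty,7\ln K]$;
- $\ln$ on $[K^{-2},K]$;
- $g_1(t)=-\ln(1+t)$ on $[0,1]$;
- $g_2(t)=\ln\bigl(\ln(1+t)/t\bigr)$ on $[0,1]$, with $g_2(0)=0$.

All four are $K^7$-Lipschitz. The functions $g_1,g_2$ are analytic near $[0,1]$ and bounded by $1$ on it. Extend each of the four continuously by constants outside its domain.

Each extended function $\phi$ lies within $e^{-p}$ of a piecewise polynomial $\hat\phi$ with $O(p)$ pieces and degree at most $C_0p$, for an absolute constant $C_0$. For $\exp$, use $0$ below $-p$ and Taylor polynomials on unit intervals. For $\ln$, use Taylor polynomials on intervals $[x,3x/2]$. For $g_1$ and $g_2$, a bounded number of Taylor expansions suffices.

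**Known functions.** After $n$ rounds, a function on a part is *known* if it has been assigned a polynomial in $\lambda$, its *approximant*, of degree at most $(C_0p)^n$ and with error at most $K^{9n}e^{-p}$ on the part. Words are known from the start. Since $n\le50L$, all errors stay below $K^{-9}$ and all degrees stay below $d=p^{O(L)}$.

In an *ordinary round* we treat $(mW)^{O(1)}$ functions $Y$ on each part, each a signed sum of at most $K$ known functions. Every such $Y$ becomes known. We may split the part by comparing the approximant of $Y$ with a constant.

If $Y$ takes values in the domain of an elementary function $\phi$, we may also split at the breakpoints of $\hat\phi$. This makes $\phi(Y)$ known, because its error is at most
$$K^7\cdot K\cdot K^{9n}e^{-p}+e^{-p}\le K^{9(n+1)}e^{-p}.$$
By Lemma 4, an ordinary round multiplies the number of parts by at most $(mWp)^{O(VL)}$.

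**Described sums.** A nonzero function $U$ of constant sign on a part has a *logarithmic form of depth $j$* if
$$\ln|U|=A+\beta+\varepsilon Z_u. \tag{4}$$
Here $A$ is a word, $\beta$ is known, $|\beta|\le K/2$, and one of the following holds:

- $\varepsilon=0$ and $A$ has length at most $j+1$;
- $\varepsilon=\pm1$, the node $u$ is hidden and has depth $j'<j$, and $A$ has length at most $j-j'$.

A sum is *described* on a part if it vanishes there, or if it has a logarithmic form of its own depth and carries one of two marks:

- *large*, in which case $|Z|\ge K^6$ on the part;
- *small*, in which case $Z$ is known.

The zero function counts as small.

**Lemma 6.** *Suppose that all combinations of depth less than $j\le L$ are described. Let $Y$ be $\ln|U|$ or $\ln|U|-\ln|U'|$, where $U,U'$ belong to the same example and have logarithmic forms of depth $j$. After three further rounds, on each part either $Y$ is known, or $Y$ has constant sign and $|Y|\ge K^2$.*

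*This can be arranged for $(mW)^{O(1)}$ such functions at once, and it multiplies the number of parts by at most $(mWp)^{O(VL^2)}$.*

*Proof.* By (4),
$$Y=A_1+\beta_1+Z^{(1)},$$
where $A_1$ has length at most $2L+2$, $|\beta_1|\le K$, and $Z^{(1)}$ is zero or a combination of depth less than $j$. If $Z^{(1)}$ is small, one ordinary round makes $Y$ known.

Otherwise we unfold the logarithmic forms,
$$\ln|Z^{(i)}|=A_{i+1}+\beta_{i+1}+Z^{(i+1)},$$
until we reach the first $q$ for which $Z^{(q+1)}$ is small. The depths of $Z^{(1)},\dots,Z^{(q)}$ decrease strictly and lie between $1$ and $L-1$. Hence $q<L$, and $A_2,\dots,A_q$ have total length at most $L-2$. So $A_1,\dots,A_q$ is a chain. Let $R_1,\dots,R_q$ be the values of its initial segments.

*Reduction to one comparison.* For $i\le q$ put $Y_i=R_i+\beta_i+Z^{(i)}$, so that $Y_1=Y$. Lemma 3(ii) gives $|R_i+Z^{(i)}|\ge K^3/2$. Therefore $|Y_i|\ge K^2$, and $Y_i$ has the sign of $R_i+Z^{(i)}$.

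If $|Z^{(i)}|>|R_i|$, this is the sign of $Z^{(i)}$. Otherwise $|R_i|\ge K^6$, and by (3) it is the sign of $\tilde R_i$. Both of these signs are constant on the part.

For $i<q$ we have
$$Y_{i+1}=\ln|Z^{(i)}|-\ln^+|R_i|,$$
so $|Z^{(i)}|>|R_i|$ holds exactly when $Y_{i+1}>0$. Working backwards from $i=q$, the sign of $Y$ is fixed once we know whether $|Z^{(q)}|>|R_q|$.

*The last comparison.* Since $Z^{(q+1)}$ is small, one ordinary round makes $\ln|Z^{(q)}|$ known. Let $P$ be its approximant.

By Lemma 3(ii), the ratio $|R_q|/|Z^{(q)}|$ differs from $1$ by at least $1/(2K^3)$. Replacing $R_q$ by $\tilde R_q$ changes the ratio by at most $K^{-5}$, and $P$ has error below $K^{-9}$. Consequently
$$|\tilde R_q|e^{-P}\le1-K^{-4}\ \text{ if }|Z^{(q)}|>|R_q|,\qquad|\tilde R_q|e^{-P}\ge1+K^{-4}\ \text{ otherwise.} \tag{5}$$

For $\gamma_\nu\ne0$ put $z_\nu=\ln|\gamma_\nu|+\tau^q_\nu-P$. In the second round, split according to the position of each $z_\nu$ relative to $0$ and to the breakpoints of $\widehat\exp$. If some $z_\nu>0$, then $|\tilde R_q|e^{-P}>1$ by (3), and the comparison is decided.

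Otherwise
$$\sum_\nu\operatorname{sign}(\gamma_\nu)\,\widehat\exp(z_\nu)$$
is a polynomial in $(\lambda,\tau^q)$ that lies within $re^{-p}<K^{-4}$ of $\tilde R_qe^{-P}$. In the third round, compare it with $1$ and $-1$. By (5) this decides the comparison.

*Counting.* In the last two rounds, group the tests by the height $q$. Within a group they are polynomials in $(\lambda,\tau^q)$, of degree $O(pd)$ in $\lambda$ and $O(p)$ in $\tau^q$. Treating $\tau^q$ as independent of $\lambda$ can only increase the number of sign vectors. Lemma 4 bounds this number by $d^V(mWp)^{O(VL)}=(mWp)^{O(VL)}$. There are at most $L$ groups. □

*Proof of Theorem 2.* Take $E$ from Lemma 3. For $j=1,\dots,L$ we first describe all net inputs of depth $j$ and then all combinations of depth $j$, for all examples in parallel. Let $Z$ be one of these sums.

*Step 1: the summands.* If $Z$ is a combination, its nonzero summands already have logarithmic forms of depth $j$.

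Suppose $Z$ is a net input, and let $u$ be a node occurring in (1). Put $t=\exp(-|Z_u|)$. If $Z_u$ is small, one round makes $t$ known. If $Z_u$ is large, then $0$ is an approximant of $t$. One further round makes $g_1(t)$ and $g_2(t)$ known. Now
$$\sigma(Z_u)=\exp\bigl(\min(Z_u,0)+g_1(t)\bigr),$$
$$\ln\sigma(Z_u)=\min(Z_u,0)-\exp\bigl(-|Z_u|+g_2(t)\bigr),$$
and the sign of $Z_u$ is constant on the part.

Hence each $T_a$ splits into at most two pieces, neither larger than $T_a$ in absolute value. Each piece has one of three shapes:

- $\theta_a$ times a constant;
- $\theta_aZ_u$;
- $\pm\theta_a\exp(\varepsilon Z_u+g)$, with $\varepsilon\in\{0,\pm1\}$, $g$ known and $|g|\le1$.

Every nonzero piece has a logarithmic form of depth $j$. So does $-y'$ if it is nonzero.

In both cases $Z=U_1+\dots+U_n$ with $n\le2W+1$, where each $U_i$ has a logarithmic form of depth $j$. Lemma 3(i) gives $|U_i|\le K^2|Z|$. If $n=0$, then $Z=0$ and we are done.

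*Step 2: a leading summand.* Apply Lemma 6 to all $Y_{ii'}=\ln|U_i|-\ln|U_{i'}|$. Call $i'$ *leading* if, for every $i$, either the lemma yields $Y_{ii'}\le-K^2$, or $Y_{ii'}$ is known with approximant at most $1/2$.

After one more round the set of leading indices is constant on each part. It is nonempty, because at any point an index maximizing $|U_{i'}|$ is leading. Fix a leading index $i^*$. Then $Y_{ii^*}\le1$ for all $i$.

*Step 3: the logarithmic form.* Make each $\exp(Y_{ii^*})$ known, using the approximant $0$ when $Y_{ii^*}\le-K^2$. Then
$$\rho=\frac{Z}{|U_{i^*}|}=\sum_i\operatorname{sign}(U_i)\exp(Y_{ii^*})$$
becomes known, and $K^{-2}\le|\rho|\le K$. Splitting by the sign of its approximant fixes the sign of $Z$. Next make $\ln|\rho|$ known. The identity $\ln|Z|=\ln|U_{i^*}|+\ln|\rho|$ gives a form (4) for $Z$.

This step adds at most $2\ln K$ to $|\beta|$. By induction, $|\beta|\le3j\ln K$ for net inputs of depth $j$, and $|\beta|\le(3j+2)\ln K$ for combinations. Both bounds are below $K/2$.

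*Step 4: the mark.* Apply Lemma 6 to $Y=\ln|Z|$. Mark $Z$ large if the lemma yields $Y\ge K^2$, or if $Y$ is known with approximant at least $6.5\ln K$. In all other cases $Y\le7\ln K$. We then make $Z=\pm e^Y$ known as in Step 3 and mark it small.

*Counting.* The four steps take at most $25$ rounds and are run twice for each $j$. So $50L$ rounds suffice. At the end the sign of $Z_o$ is constant on each part for every example, and each part induces a single dichotomy. By Lemmas 5 and 6 the number of parts is at most
$$(mW)^{O(VL^3)}\cdot\Bigl((mWp)^{O(VL^2)}\Bigr)^{50L}=(mWb)^{O(VL^3)}.$$
This proves (a).

Under the hypothesis of (b), every chain value satisfies $|R(\lambda)-R(0)|\le3L2^b\le K$. We can omit Lemma 5 and take the constant $\tilde R=R(0)$. The comparison (5) is then decided in an ordinary round. Each round now costs a factor $(mWp)^{O(VL)}$, which proves (b). □

### 4.4 Pseudo Dimension and Generalization

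**Corollary 7.** *A network of product and sigmoidal units with $W$ parameters and depth $L$ satisfies*
$$\operatorname{Pdim}_b(\mathcal N)=O\bigl(WL^3\log(Wb)\bigr)$$
*for all $b\ge1$. This holds also when the unit types are learned.*

*Proof.* A set of density greater than $2^{-b}$ is not contained in $E$. So every $b$-thick dichotomy is counted by Theorem 2(a) in some mode. If all dichotomies of a sample of size $m$ are $b$-thick, then $2^m\le6^W(mWb)^{CWL^3}$. Solving for $m$ and using $L\le W$ gives the claim. □

The next result needs no assumption of thickness. It applies to any learning algorithm whose final weights receive a tiny random relative perturbation.

Fix a decision threshold $y$ and put $\delta=2^{-b}$. For an input with a binary label, define the *perturbed loss* of $(\mu,\theta)$ as the probability over $\xi$ that $(\mu,\theta*\delta\xi)$ misclassifies it.

**Corollary 8.** *Draw $m\ge2$ labeled inputs independently from any distribution. With probability at least $1-\eta$, for all $(\mu,\theta)$ the expected perturbed loss exceeds the empirical perturbed loss by at most*
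$$O\left(\sqrt{\frac{WL^3\log(mWb)+\log(1/\eta)}{m}}\right).$$

*Proof.* For given inputs, apply Theorem 2 in each mode with $b'=bW+\log_2m$. Then
$$\Pr[\theta*\delta\xi\in E]\le\delta^{-W}2^{-b'}=1/m.$$
So every vector of perturbed losses is within $1/m$, in each coordinate, of the convex hull of $N=(mWb)^{O(WL^3)}$ binary vectors.

We use two standard facts (Mohri et al., 2018, Theorems 3.7 and 3.3). First, $N$ vectors in $[0,1]^m$, and hence their convex hull, have Rademacher average at most $\sqrt{2\ln N/m}$. Second, for losses in $[0,1]$ with Rademacher complexity $\mathfrak R$, the excess in question is at most $2\mathfrak R+\sqrt{\ln(1/\eta)/(2m)}$ with probability at least $1-\eta$. Here $\mathfrak R\le\sqrt{2\ln N/m}+1/m$. □

## 5 Lower Bounds

### 5.1 Networks of Fixed Depth

Corollary 7 has the correct order for fixed depth and polynomial resolution.

**Proposition 9.** *There are sigmoidal networks with two hidden layers and arbitrarily large $W$ such that $\operatorname{Pdim}_b=\Omega(W\log W)$ for all $b\ge W^3$.*

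*Proof.* Maass (1994) constructs threshold networks with two hidden layers that shatter $\Omega(W\log W)$ Boolean vectors. Every threshold function of $n$ Boolean variables has integer weights and threshold of size $2^{O(n\log n)}$ (Muroga, 1971).

Choose such parameters for a given dichotomy and lower every threshold by $1/2$. All net inputs then have absolute value at least $1/2$. At each node the absolute values of the parameters add up to at most $G=2^{O(W\log W)}$.

Suppose each parameter is multiplied by a factor in $[1,1+1/(16G)]$. Suppose also that the inputs of a node lie in $[0,1]$ and within $1/(16G)$ of their Boolean values. Then its net input changes by at most $1/8$.

Now scale all parameters by $4\ln(16G)$ and use sigmoidal units. The output of the node is again within $1/(16G)$ of its Boolean value. By induction, the dichotomy at threshold $1/2$ is unchanged for all $\xi\in[0,1/(32G)]^W$. Its density is at least $(32G)^{-W}$, which exceeds $2^{-W^3}$ for large $W$. □

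### 5.2 Network Size

The selection function maps $(x,z)\in\{0,1\}^{\log_2n}\times\{0,1\}^n$ to the bit $z_x$. Koiran (1996) used the bound $O(W^2k^2)$ to show that a sigmoidal network computing it has $\Omega(n^{1/4})$ nodes. Li et al. (2026) obtain $\Omega(n/\log n)$ for depth two. Both results hold without any tolerance assumption.

Combining Koiran's argument with Theorem 2 gives a nearly linear bound at every fixed depth. It assumes an exponentially small tolerance but allows weights of any magnitude.

**Theorem 10.** *Suppose a sigmoidal network of depth $L$ with $k$ nodes computes the selection function, its output being compared with a fixed threshold. Suppose it still does so whenever its parameters are multiplied by arbitrary factors in $[1,\exp(2^{-b})]$, where $b\ge1$. Then*
$$k=\Omega\left(\frac{n}{L^3\log(nb)}\right).$$

*Proof.* We may assume $k\le n$. For each $z$, remove the inputs $z_1,\dots,z_n$ and absorb their contributions into the thresholds. Add connections of weight zero from $x$ wherever a node would have no predecessor. This gives one architecture with $W=O(n^2)$ parameters, and vectors $\theta^z$ that differ only in the $k$ thresholds.

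Multiplying a new threshold by a factor amounts to multiplying the old threshold and the absorbed weights by that factor. So, with $\delta=2^{-b}$, every vector $\theta^z*\delta\xi$ induces the dichotomy $z$ on the $n$ values of $x$.

Apply Theorem 2 with $b'=bW+1$. Each $\theta^z*\delta\xi$ lies in $E$ with probability at most $1/2$. Hence for some $\xi$ at least $2^{n-1}$ of these vectors lie outside $E$. They agree in all but $k$ coordinates, so part (a) with $V=k$ gives $2^{n-1}\le(nWb')^{CkL^3}$. □

## 6 Summary and Conclusions

Table 1 lists the results. None of the entries restricts the magnitude of the weights.

| Quantity | Bound | Remarks | Reference |
|---|---|---|---|
| $\operatorname{Pdim}$, hence $\operatorname{Pdim}_b$ | $O(W^2k^2)$ | previous bound | Schmitt (2000) |
| $\operatorname{Pdim}_b$ | $O(WL^3\log(Wb))$ | unit types may be learned | Corollary 7 |
| largest $\operatorname{Pdim}_b$ at fixed depth $L\ge3$ | $\Theta(W\log W)$ | $W^3\le b\le W^{O(1)}$ | Corollary 7, Proposition 9 |
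| generalization gap | $O\bigl(\sqrt{WL^3\log(mWb)/m}\bigr)$ | relative perturbation $2^{-b}$ | Corollary 8 |
| nodes for selection | $\Omega\bigl(n/(L^3\log(nb))\bigr)$ | relative tolerance $2^{-b}$ | Theorem 10 |

Table 1: Overview of the bounds.

The question about the ordinary pseudo dimension at fixed depth remains open, but it now has a narrower form. Suppose networks of fixed depth shatter samples of size $W^{1+c}$ for some $c>0$. By Theorem 2, all but an exponentially small fraction of the dichotomies then have density at most $2^{-2^{\Omega(W^c)}}$. Large weights alone cannot produce such samples. They require extreme cancellation in the sense of (2).

It would be interesting to remove the dependence on $b$, to reduce the exponent of $L$, and to extend the argument to hidden linear units.
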